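\documentclass{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,epigraph}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\title{Quantum Statistical Games\\
\large Pairs of scenarios decide the bet up to risk aversion two, and no further}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Brief introduction}

\epigraph{\textit{Unperformed experiments have no results.}}{Asher Peres \cite{Peres}}

In Konczer's Statistical games \cite{Konczer}, one player hides one of two scenarios, and the other looks at data and divides her capital between them. Her relative risk aversion $\gamma$ moves the game from hypothesis testing ($\gamma=0$) to Bayesian inference ($\gamma=1$) and beyond. Konczer's large-sample calculation of the equilibrium prior works only below a critical risk aversion, which never exceeds $2$. Among his future directions he names the choice of a quantum measurement.

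This work determines the large-sample rate of the game for any finite number of scenarios, any risk aversion, and quantum data. The difficulty is that each pair of scenarios has its own best measurement, and only one measurement can be performed. For plain guessing this costs almost nothing: many states are as hard to tell apart as the hardest pair. This is Li's multiple quantum Chernoff theorem \cite{Li}, recently made dimension-free by Cheng and Liu \cite{ChengLiu}. We show that \emph{for a gambler this pairwise principle holds if and only if $\gamma\le2$}, and we find what replaces it.

\begin{itemize}
\item For $\gamma\le2$, the optimal loss is comparable to the sum of the optimal losses of the pairs. The constant depends only on the number of scenarios (Theorem~\ref{thm:pair}).
\item For $\gamma\ge2$, it is comparable to the sum of the losses of the games ``one scenario against the rest'', again in every dimension (Theorem~\ref{thm:rest}). The same measurement solves unambiguous discrimination of mixed states up to such a constant (Theorem~\ref{thm:usd}).
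\item These bounds give the exact exponential rate of the value (Theorem~\ref{thm:rate}). Unless there is a tie, they also give the weight which the averaged equilibrium prior puts on the hardest scenarios (Theorem~\ref{thm:prior}).
\item For every $\gamma>2$ and $m\ge3$, there are $m$ states whose game is exponentially harder than the game of \emph{every} proper subfamily (Theorem~\ref{thm:sharp}). Classical data never behave in this way.
\end{itemize}

Section~\ref{sec:interp} discusses earlier work. The proofs are in the appendices.

\section{Betting on quantum scenarios}

\subsection{Description of the game}

\begin{definition}[Quantum Statistical game]
Both players know the density matrices $\rho_1,\dots,\rho_m$, $m\ge2$, on a Hilbert space of finite dimension $d$. Player~2 secretly selects a scenario $i$ and prepares $\rho_i^{\otimes N}$. Player~1 performs a measurement, that is, a finite family $M_x\ge0$ with $\sum_xM_x=1$. On outcome $x$ she splits her capital into positive portions $b_{x,1},\dots,b_{x,m}$ with sum $1$. Only the portion on the true scenario is kept, and its utility is
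\[
u_\gamma(b)=\frac{b^{1-\gamma}-1}{1-\gamma}\quad(\gamma\ge0,\ \gamma\neq1),\qquad u_1(b)=\log b .
\]
The game is zero-sum in utilities.
\end{definition}

The Binomial games of \cite{Konczer} are the case $m=2$, $\rho_i=\mathrm{diag}(x_i,1-x_i)$.

\subsection{General concepts}

\paragraph{Loss and value:}
Write $\ell(b)=-u_\gamma(b)=\int_b^1t^{-\gamma}\,dt$. For positive semidefinite operators $A_i$ on a finite-dimensional space $\HH$, the \emph{Bayes loss} is
\[
L(A_1,\dots,A_m)=\inf_{M,b}\ \sum_i\sum_x\Tr(A_iM_x)\,\ell(b_{x,i}).
\]
It is homogeneous, and increasing in each $A_i$ and in $\gamma$. Player~1 can randomize, so her vectors of expected losses form a convex set. By the minimax theorem, her minimax loss is
\begin{equation}\label{eq:value}
v_N=\max_P L(P_1\rho_1^{\otimes N},\dots,P_m\rho_m^{\otimes N}),
\end{equation}
where $P$ runs over probability vectors. Any maximizer $P_N^*$ is called an \emph{equilibrium prior}. It follows that
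\begin{equation}\label{eq:vL}
v_N\le L(\rho_1^{\otimes N},\dots,\rho_m^{\otimes N})\le m\,v_N .
\end{equation}

\paragraph{Smaller games:}
Merging scenarios, by replacing their operators with the sum, cannot increase $L$, because Player~1 can add up the corresponding portions. By monotonicity, deleting a scenario cannot increase $L$ either. With the notation $B_i=\sum_{j\ne i}A_j$ this gives
\begin{equation}\label{eq:sub}
L(A_i,A_j)\le L(A_i,B_i)\le L(A_1,\dots,A_m)\qquad(i\ne j).
\end{equation}

\section{Reduction to binary games}

\subsection{Risk aversion at most two}

\paragraph{The Ansatz:}
Player~1 plans a duel for each pair of scenarios but performs none of them. She combines the duels into one weak measurement which names a favourite. She then measures the average amount that the duels would have staked against the favourite, and hedges in proportion to it.

The last step works if the utility is \emph{operator monotone}, meaning that $0<X\le Y$ implies $u(X)\le u(Y)$. The isoelastic utility has this property exactly for $0\le\gamma\le2$ \cite[Ch.~V]{Bhatia}.

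\subsubsection{Main theorem on pairs}

\begin{theorem}[Pairwise principle]\label{thm:pair}
Let $0\le\gamma\le2$. More generally, let $\ell=-u$, where $u$ is operator monotone on $(0,\infty)$ with $u(1)=0$ and $u'(1)=1$. Then, in every dimension,
\[
\max_{i<j}L(A_i,A_j)\ \le\ L(A_1,\dots,A_m)\ \le\ 40\,m^4\sum_{i<j}L(A_i,A_j).
\]
\end{theorem}

Appendix~\ref{app:pair} contains the proof.

\subsection{Risk aversion at least two}

\paragraph{Notation:}
Put $s=\gamma-1$ and $\beta=1-1/\gamma$. The fidelity and the measured R\'enyi overlap are
\[
F(A,B)=\|A^{1/2}B^{1/2}\|_1,\qquad
Q^{\mathrm M}_\beta(A,B)=\inf_M\sum_x(\Tr AM_x)^\beta(\Tr BM_x)^{1-\beta}.
\]
Here $\|\cdot\|_p$ is the Schatten norm. Fuchs and Caves \cite{FC} proved that $F=Q^{\mathrm M}_{1/2}$. Powers of singular operators are taken on the support, so $B^0$ is the support projection of $B$.

\subsubsection{Main theorem on one against the rest}

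\begin{theorem}[One against the rest]\label{thm:rest}
Let $\gamma\ge2$ and
\[
S=\sum_{i<j}F(A_i,A_j)+\sum_iQ^{\mathrm M}_\beta(A_i,B_i).
\]
There is a constant $c_\gamma>0$, depending only on $\gamma$, such that in every dimension
\[
c_\gamma m^{-2}S\ \le\ \max_iL(A_i,B_i)\ \le\ L(A_1,\dots,A_m)\ \le\ 50\,m^{\gamma+2}S .
\]
\end{theorem}

The same construction serves a player who tolerates no error at all but may decline to answer.

\begin{theorem}[Unambiguous discrimination]\label{thm:usd}
Let $p_?$ be the minimum of $\sum_i\Tr A_iM_?$ over all measurements $(M_1,\dots,M_m,M_?)$ with $\Tr A_iM_j=0$ for $i\ne j$. Then
\[
m^{-2}S_\infty\le p_?\le50\,m^2S_\infty,\qquad
S_\infty=\sum_{i<j}F(A_i,A_j)+\sum_i\Tr A_iB_i^0 .
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:rest}.

\section{Limiting cases}

\subsection{Limiting value for $N\to\infty$}

\paragraph{Notation:}
The trace functional of the $\alpha$-$z$ R\'enyi divergence \cite{AD} is
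\[
Q_{\alpha,z}(A,B)=\big\|A^{\alpha/(2z)}B^{(1-\alpha)/(2z)}\big\|_{2z}^{2z}.
\]
It is multiplicative under tensor products. For $z=1$ it equals $\Tr A^\alpha B^{1-\alpha}$, and for $z=\alpha$ it is the sandwiched functional.

\begin{theorem}[Limiting value]\label{thm:rate}
The limit $\Lambda=\lim_{N\to\infty}v_N^{1/N}$ exists for every $\gamma\ge0$.
\begin{itemize}
\item If $\gamma\le2$, then with $z=\min(1,1/\gamma)$,
\begin{equation}\label{eq:low}
\Lambda=\max_{i<j}\ \min_{1-z\le\alpha\le z}Q_{\alpha,z}(\rho_i,\rho_j).
\end{equation}
\item If $\gamma\ge2$, then
\begin{equation}\label{eq:high}
\Lambda=\max\Big\{\max_{i<j}F(\rho_i,\rho_j),\ \max_iR_i\Big\},\qquad
R_i=\inf_{n\ge1}Q_{\beta,\beta}\Big(\rho_i^{\otimes n},\sum_{j\ne i}\rho_j^{\otimes n}\Big)^{1/n}.
\end{equation}
\end{itemize}
The same holds for unnormalized $\rho_i\ge0$, with $v_N$ defined by \eqref{eq:value}.
\end{theorem}

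The proof is in Appendix~\ref{app:rate}.

\begin{remark}
For $m=2$, multiplicativity gives $R_1=Q_{\beta,\beta}(\rho_1,\rho_2)$. For commuting states and any $m$, subadditivity of $t^{1-\beta}$ gives $R_i=\max_{j\ne i}Q_{\beta,\beta}(\rho_i,\rho_j)$. So with classical data the hardest pair sets the rate at every risk aversion.
\end{remark}

\subsection{The threshold is sharp}

\begin{theorem}[Every scenario can matter]\label{thm:sharp}
For every $\gamma>2$ and $m\ge3$ there are $m$ states in dimension $2m-2$ for which $\Lambda$ is strictly larger than for every proper subfamily.
\end{theorem}

In particular, Theorem~\ref{thm:pair} fails for every $\gamma>2$, whatever dimension-free constant is used. It cannot be repaired by using triples, or subfamilies of any fixed size. The states are constructed in Appendix~\ref{app:sharp}.

\subsection{Limiting prior}

The numerics in \cite{Konczer} show that $P_N^*$ can keep oscillating in $N$, even in a Binomial game. We therefore average over slightly unequal stakes. Let $P_N^*(\tau)$ be an equilibrium prior of the game in which the loss in scenario $i$ is multiplied by $e^{N\tau_i}$, and put
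\[
\overline P_i=\lim_{\delta\downarrow0}\ \lim_{N\to\infty}\ (2\delta)^{-m}\int_{[-\delta,\delta]^m}P^*_{N,i}(\tau)\,d\tau .
\]

\begin{theorem}[Limiting prior]\label{thm:prior}
Assume that $\Lambda>0$ and that exactly one term attains the maximum in \eqref{eq:low} (if $\gamma\le2$) or in \eqref{eq:high} (if $\gamma>2$).
\begin{itemize}
\item If $\gamma\le2$ and this term belongs to the pair $i<j$, with a unique minimizer $\alpha^*$, then $\overline P_i=\alpha^*$ and $\overline P_j=1-\alpha^*$.
\item If $\gamma>2$ and the term is $F(\rho_i,\rho_j)$, then $\overline P_i=\overline P_j=1/2$. If it is $R_i$, then $\overline P_i=1-1/\gamma$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:prior}.

\subsection{Examples}

\paragraph{Two pure states:}
If the unit vectors have an inner product of modulus $c$, then $Q_{\alpha,z}=c^{2z}$. Hence $\Lambda=c^2$ for $\gamma\le1$, $\Lambda=c^{2/\gamma}$ for $1\le\gamma\le2$, and $\Lambda=c$ for $\gamma\ge2$.

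\paragraph{Binomial games:}
For $0<x_1<x_2<1$ we have $Q_{\alpha,z}=x_1^\alpha x_2^{1-\alpha}+(1-x_1)^\alpha(1-x_2)^{1-\alpha}$. Its unconstrained minimizer is
\[
P^\approx=\frac{\log\frac{(1-x_0)x_2}{(1-x_2)x_0}}{\log\frac{(1-x_1)x_2}{(1-x_2)x_1}},
\qquad\text{where}\quad
x_0=\frac{\log\frac{1-x_1}{1-x_2}}{\log\frac{(1-x_1)x_2}{(1-x_2)x_1}} .
\]
This is the limiting prior approximation of \cite{Konczer}. It lies in $[1-z,z]$ exactly when $\gamma$ is at most Konczer's critical value $\gamma^\diamond=1/\max(P^\approx,1-P^\approx)$. In that range his approximation is the exact averaged prior. For $\gamma^\diamond<\gamma\le2$, the averaged prior is the nearer of $1/\gamma$ and $1-1/\gamma$.

\section{Interpretation of the results}\label{sec:interp}

\paragraph{Guessing:}
At $\gamma=0$, \eqref{eq:low} is the quantum Chernoff bound \cite{ACM,NS} together with Li's theorem \cite{Li}. Theorem~\ref{thm:pair} at $\gamma=0$ was conjectured by Audenaert and Mosonyi \cite{AM} and proved by Cheng and Liu \cite{ChengLiu}, with the better constant $8$. These results easily give the rate for $\gamma\le1$, and a pairwise bound for each fixed $\gamma<1$, where the loss is bounded. The new content concerns unbounded losses, for which the measurement must also say how confident the player may be.

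\paragraph{Accessible information and fidelity:}
At $\gamma=1$, $L(P_1\rho_1,\dots,P_m\rho_m)$ is the entropy of $P$ minus the accessible information. By Theorem~\ref{thm:pair}, the information which no measurement can reach is controlled by pairs. At $\gamma=2$ the theorem provides one measurement whose classical fidelities sum to at most $40m^4$ times the sum of the quantum fidelities.

\paragraph{Betting and R\'enyi divergences:}
Ducuara and Skrzypczyk \cite{DS} introduced isoelastic betting on quantum states and expressed the advantage of a given measurement through Arimoto's information. Verhagen, Tomamichel and Haapasalo \cite{VTH} showed that $\alpha$-$z$ divergences govern conversions between pairs of flat states, using the angles between subspaces. In \eqref{eq:low}, for $1\le\gamma\le2$, the parameter $1/z$ is the risk aversion of Player~1 and $\alpha$ is the averaged prior of Player~2.

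\paragraph{Composite alternatives:}
Regularized quantities like $R_i$ occur in composite testing \cite{BBH}. Mosonyi, Szil\'agyi and Weiner \cite{MSW} showed, by bounding a mixture below by a geometric mean, that such quantities need not be pairwise. Appendix~\ref{app:sharp} uses their idea. All hypotheses in our game are simple, and it is the caution of the player that makes the problem composite.

\paragraph{Other borrowed ideas:}
The operator $U$ in Appendix~\ref{app:pair} is modelled on the sequential measurement of \cite{ChengLiu} and on Gao's union bound \cite{Gao}. Replacing a measurement by one observable through Jensen's inequality follows \cite{BFT}. Splitting states into eigenspaces follows \cite{Li}, and the pinching step follows \cite{HT}. Fidelity lower bounds on $p_?$ go back to \cite{RST,FDY}; the contribution of Theorem~\ref{thm:usd} is the upper bound.

\section{Future work and extension}

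\begin{itemize}
\item For $\gamma>2$ and $m\ge3$, formula \eqref{eq:high} contains an infimum over block lengths. No single-copy expression is obtained here.
\item The powers of $m$ in the constants have not been optimized.
\item Theorem~\ref{thm:prior} averages out the oscillation of the prior. The conjectures of \cite{Konczer} on the shape of this oscillation are not addressed.
\end{itemize}

\appendix

\section{Proof of the pairwise principle}\label{app:pair}

The lower bound of Theorem~\ref{thm:pair} is \eqref{eq:sub}. We prove the upper bound.

\paragraph{Ingredients:}
L\"owner's theorem \cite[Ch.~V]{Bhatia} gives a probability measure $\nu$ on $[0,1]$ with
\[
\ell(b)=\int\frac{1-b}{1-a+ab}\,d\nu(a).
\]
So $\ell$ is operator decreasing and operator convex. For $b,c\in(0,1]$,
\begin{equation}\label{eq:ell}
1-b\le\ell(b)\le\frac{1-b}{b},\qquad \ell(cb)\le\frac{1+\ell(b)}{c}.
\end{equation}
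The first two inequalities follow from $b\le1-a+ab\le1$. The third follows from $1-a+acb\ge c(1-a+ab)$ and $\frac1{1-a+ab}=1+a\frac{1-b}{1-a+ab}$. We also use Jensen's operator inequality \cite{HP}: for operator convex $f$ and any measurement,
\begin{equation}\label{eq:jensen}
f\Big(\sum_xt_xM_x\Big)\le\sum_xf(t_x)M_x .
\end{equation}

\paragraph{The duels:}
For each pair $\{i,j\}$ fix any strategy in the two-scenario game. Let $T_{ij}=\sum_xb_{x,i}M_x$ be its mean bet on $i$. Then $T_{ij}>0$ and $T_{ij}+T_{ji}=1$. Put
\[
X_i=\sum_{j\ne i}\ell(T_{ij}).
\]
By \eqref{eq:jensen}, $\sum_i\Tr A_iX_i$ is at most the total loss of the chosen strategies. It therefore suffices to construct one strategy with the following property: \emph{in scenario $i$, on any unit vector $\psi$, the expected loss is at most $40m^4\chi$, where $\chi=\ip{\psi}{X_i\psi}$.}

Choose spectral projections $\Pi_{ij}$ of $T_{ij}$ such that $\Pi_{ij}+\Pi_{ji}=1$ and $T_{ij}\ge1/2$ on the range of $\Pi_{ij}$. By \eqref{eq:ell},
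\begin{equation}\label{eq:Pi}
\Pi_{ji}\le2\,\ell(T_{ij}),\qquad \Pi_{ij}\,\ell(T_{ij})\le1 .
\end{equation}

\paragraph{Naming a favourite:}
Define $J:\HH\to\HH^m$ by $J\psi=(\psi,\dots,\psi)$. Let $E$ be the block matrix with $E_{jj}=0$ and $E_{jk}=\Pi_{kj}$. Every block of $JJ^*$ is the identity, so
\[
JJ^*=1+E+E^*,\qquad (1+E)(1+E)^*=JJ^*+EE^* .
\]
The Hermitian part of $1+E$ is $(1+JJ^*)/2\ge1/2$. Hence $\|(1+E)^{-1}\|\le2$. Define
\[
U=(1+E)^{-1}J,\qquad U\psi=(U_1\psi,\dots,U_m\psi).
\]
Completing the square gives
\begin{equation}\label{eq:square}
\|\psi\|^2-\|U\psi\|^2=\min_{y\in\HH^m}\big(\|\psi-J^*y\|^2+\|E^*y\|^2\big).
\end{equation}
In particular $U^*U\le1$.

\paragraph{The strategy:}
Let $Z_j=\frac1{m-1}\sum_{k\ne j}T_{kj}$, so $0<Z_j<1$. For each $j$, and each vector $e$ of an orthonormal eigenbasis of $Z_j$, the measurement contains the element $U_j^*\proj{e}U_j$. If $e$ has eigenvalue $t$, Player~1 places $t/m$ on every scenario other than $j$, and the rest, which is at least $1/m$, on $j$. On the remaining element $1-U^*U$ she splits evenly.

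\paragraph{The amplitudes:}
Fix $i$ and $\psi$. Let $y\in\HH^m$ have $\psi$ in place $i$ and zero elsewhere, so that $J^*y=\psi$. Put $\eta=E^*y$. Then $\eta_i=0$ and $\eta_j=\Pi_{ji}\psi$ for $j\ne i$, so $\|\eta\|^2\le2\chi$ by \eqref{eq:Pi}. Since $J\psi=JJ^*y=(1+E)y+\eta$,
\[
U\psi=y+\xi,\qquad \xi=(1+E)^{-1}\eta,\qquad \|\xi\|^2\le8\chi .
\]

\paragraph{No favourite:}
By \eqref{eq:square} this has probability at most $\|\eta\|^2$. As $\ell(1/m)\le m$, it contributes at most $2m\chi$.

\paragraph{The right favourite:}
By \eqref{eq:ell} the loss at eigenvalue $t$ is at most $(m-1)t$. The operator $(m-1)Z_i=\sum_{k\ne i}(1-T_{ik})$ is bounded both by $X_i$ and by $m-1$. Since $U_i\psi=\psi+\xi_i$, the contribution is at most $2\chi+2(m-1)\|\xi\|^2\le16m\chi$.

\paragraph{A wrong favourite:}
The favourite $j\ne i$ contributes $\|H_j^{1/2}\xi_j\|^2$, where $H_j=\ell(Z_j/m)$. For \emph{every} $k\ne j$ we have $Z_j/m\ge T_{kj}/m^2$. Operator monotonicity and \eqref{eq:ell} give
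\[
H_j\le m^2\big(1+\ell(T_{kj})\big).
\]
Together with \eqref{eq:Pi}, this yields
\[
\|H_j^{1/2}\Pi_{ji}\psi\|^2\le3m^2\ip{\psi}{\ell(T_{ij})\psi},\qquad
\|H_j^{1/2}\Pi_{kj}\|^2\le2m^2 .
\]
The equation $\xi=\eta-E\xi$ reads $\xi_j=\Pi_{ji}\psi-\sum_{k\ne j}\Pi_{kj}\xi_k$. Therefore
\[
\|H_j^{1/2}\xi_j\|^2\le6m^2\ip{\psi}{\ell(T_{ij})\psi}+4m^3\|\xi\|^2 .
\]
The sum over $j\ne i$ is at most $(6m^2+32m^4)\chi$.

The three contributions total at most $(32m^4+6m^2+18m)\chi\le40m^4\chi$. \qed

\section{Proof of the reduction to one against the rest}\label{app:rest}

\subsection{A measurement which respects orderings}

\begin{lemma}\label{lem:U}
For each $i$ fix an ordered orthonormal basis and two operators diagonal in it: $0\le W_i\le1$ with nondecreasing entries, and $W_i'\ge0$ with nonincreasing entries. For $i\neq j$ let $Y_{ij}=Y_{ji}^{-1}>0$, and put
\[
X_i=W_i+\sum_{j\ne i}(W_j'+Y_{ij}).
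\]
Then there are operators $U_i$ with $\sum_iU_i^*U_i\le1$ such that, for all $j\ne i$,
\[
1-U_i^*U_i\le9m\,X_i,\qquad U_i^*W_iU_i\le20m^2X_i,\qquad U_j^*(1+W_j')U_j\le2m^2X_i .
\]
\end{lemma}

\begin{proof}
\textbf{Notation:} Put $\Phi_i=(1+X_i)^{-1}$ and $Z_i=1-\Phi_i=X_i\Phi_i\le X_i$. For any vectors $y_i$ we have $2\,\mathrm{Re}\ip{y_i}{y_j}\le\ip{y_i}{Y_{ij}y_i}+\ip{y_j}{Y_{ji}y_j}$, and so
\[
\Big\|\sum_iy_i\Big\|^2\le\sum_i\ip{y_i}{(1+X_i)y_i}.
\]
Taking $y_i=\Phi_i\psi$ gives $(\sum_i\Phi_i)^2\le\sum_i\Phi_i$. Hence $\Phi_0:=1-\sum_{i=1}^m\Phi_i\ge0$. All other indices range over $1,\dots,m$. The operators $G_i=1-\sum_{k\ne i}\Phi_k$ then satisfy
\begin{equation}\label{eq:G}
0\le1-G_i\le Z_i,\qquad 0\le\Phi_j\le G_j\le Z_i\quad(j\ne i).
\end{equation}

\textbf{Normalization:} For $i\ne j$ let $\Phi'=\sum_{k\ne i,j}\Phi_k$. Then
\[
G_iG_j=(1-G_i)(1-G_j)+\Phi_0-\Phi' .
\]
Here $(1-G_i)^2\le Z_i$, and $\Phi_0+\Phi'=1-\Phi_i-\Phi_j$ lies below both $Z_i$ and $Z_j$. By the Cauchy--Schwarz inequality,
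\[
|\ip{y_i}{G_iG_jy_j}|\le2\|Z_i^{1/2}y_i\|\,\|Z_j^{1/2}y_j\|.
\]
Since also $G_i^2\le1$, we get
\[
\Big\|\sum_iG_iy_i\Big\|^2\le\sum_i\ip{y_i}{\Delta_iy_i},\qquad \Delta_i=1+2mZ_i .
\]
Thus the row operator with entries $G_i\Delta_i^{-1/2}$ is a contraction, that is, $\sum_iG_i\Delta_i^{-1}G_i\le1$.

Take the Cholesky factorization $\Delta_i=C_iC_i^*$, with $C_i$ lower triangular in the $i$-th basis, and define
\[
U_i=C_i^{-1}G_i=C_i^*\Delta_i^{-1}G_i .
\]
Then $\sum_iU_i^*U_i\le1$, $\|C_i^{-1}\|\le1$ and $\|C_i\|^2\le1+2m$.

\textbf{Triangular matrices:} If $T$ is lower triangular and $W\ge0$ is diagonal with nonincreasing entries, then
\begin{equation}\label{eq:tri}
T^*WT\le\|T\|^2\,W .
\end{equation}
Indeed, $W$ is a nonnegative combination of the projections $\Pi$ onto initial segments of the basis, and these satisfy $\Pi T=\Pi T\Pi$. Reversing the basis gives \eqref{eq:tri} for upper triangular $T$ and nondecreasing $W$.

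Now fix $i$ and a vector $\psi$, and put $\chi=\ip{\psi}{X_i\psi}$. By \eqref{eq:G}, both $\|Z_i^{1/2}\psi\|$ and $\|(1-G_i)\psi\|$ are at most $\sqrt\chi$.

\textbf{First inequality:} We have $1-U_i^*U_i=1-G_i^2+G_i(1-\Delta_i^{-1})G_i$, where $1-G_i^2\le2Z_i$ and $0\le1-\Delta_i^{-1}\le2mZ_i$. As $\|Z_i^{1/2}G_i\psi\|\le2\sqrt\chi$, the expectation in $\psi$ is at most $(2+8m)\chi\le9m\chi$.

\textbf{Second inequality:} We have
\[
\|\Delta_i^{-1}G_i\psi-\psi\|\le\|(1-G_i)\psi\|+\|(1-\Delta_i^{-1})\psi\|\le(1+\sqrt{2m})\sqrt\chi .
\]
Apply \eqref{eq:tri} to $C_i^*$ and $W_i$, and use $W_i\le1$ and $W_i\le X_i$. This gives
\[
\|W_i^{1/2}U_i\psi\|^2\le(1+2m)(2+\sqrt{2m})^2\chi\le20m^2\chi .
\]

\textbf{Third inequality:} Applying \eqref{eq:tri} to $C_j^{-1}$ and $1+W_j'$ bounds the expectation by
\[
\|G_j\psi\|^2+\|W_j'^{1/2}G_j\psi\|^2 .
\]
The first term is at most $\chi$ by \eqref{eq:G}. In the second, expand $G_j\psi=\psi-\sum_{k\ne j}\Phi_k\psi$. We have $W_j'\le X_i$, and for $k\ne j$,
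\[
\Phi_kW_j'\Phi_k\le\Phi_kX_k\Phi_k=\Phi_kZ_k\le Z_i .
\]
The last step uses $\Phi_kZ_k\le Z_k$ if $k=i$, and $\Phi_kZ_k\le\Phi_k\le Z_i$ otherwise. So each of the $m$ summands has weighted norm at most $\sqrt\chi$, and the total is at most $(1+m^2)\chi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rest}}

\paragraph{Lower bound:}
For $a,a'\ge0$ and $t\in(0,1)$,
\[
a\,\ell(1-t)+a'\ell(t)\ge a^\beta a'^{1-\beta}\,\ell(1-t)^\beta\ell(t)^{1-\beta}.
\]
The function $\ell(1-t)^\beta\ell(t)^{1-\beta}$ is positive and continuous. It has a positive limit as $t\to0$, and it is of order $(1-t)^{(1-s^2)/\gamma}\ge1$ as $t\to1$. It is therefore bounded below by some $c_\gamma\in(0,1]$. Hence $L(A_i,B_i)\ge c_\gamma Q_\beta^{\mathrm M}(A_i,B_i)$.

Since $\gamma\ge2$ we have $\ell(t)\ge(1-t)/t$, so $\ell(t)\ell(1-t)\ge1$. In the same way, $L(A_i,A_j)\ge F(A_i,A_j)$. The sum $S$ has at most $m^2$ terms, so \eqref{eq:sub} gives the first two inequalities of the theorem.

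\paragraph{Upper bound:}
Fix $\varepsilon>0$. For $a,a'\ge0$ we have $\inf_{t>0}(at+a't^{-s})\le2a^\beta a'^{1-\beta}$. So for each $i$ there are a measurement and numbers $t_x>0$ with
\[
\sum_x\big(t_x\Tr A_iM_x+t_x^{-s}\Tr B_iM_x\big)\le2Q^{\mathrm M}_\beta(A_i,B_i)+\varepsilon .
\]
Put $Y_i=(\sum_xt_x^{-s}M_x)^{-1/s}$. The function $t^{-1/s}$ is operator convex, so $Y_i\le\sum_xt_xM_x$ by \eqref{eq:jensen}. Hence
\[
\Tr A_iY_i+\Tr B_iY_i^{-s}\le2Q^{\mathrm M}_\beta(A_i,B_i)+\varepsilon .
\]
The same argument with $s=1$ gives $Y_{ij}=Y_{ji}^{-1}$ with
\begin{equation}\label{eq:Yij}
\Tr A_iY_{ij}+\Tr A_jY_{ji}\le2F(A_i,A_j)+\varepsilon .
\end{equation}
Apply Lemma~\ref{lem:U} with $W_i=\min(Y_i,1)$ and $W_i'=Y_i^{-s}$, in an eigenbasis of $Y_i$ ordered by increasing eigenvalue. Then $\sum_i\Tr A_iX_i\le2S+m^2\varepsilon$.

Use the strategy of Appendix~\ref{app:pair}, with these $U_j$, these bases, and $t$ the diagonal entry of $W_j$. The loss is at most $m^\gamma t$ if the favourite is right, at most $m^st^{-s}$ if it is wrong, and at most $m^s$ if there is none. Also $W_j^{-s}\le1+W_j'$. By the lemma, the loss in scenario $i$ is at most
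\[
\big(20m^{\gamma+2}+2m^{s+3}+9m^{s+1}\big)\Tr A_iX_i\le25m^{\gamma+2}\Tr A_iX_i .
\]
Sum over $i$ and let $\varepsilon\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:usd}}

In an unambiguous measurement $M_i\le1-B_i^0$, so $\Tr A_iM_?\ge\Tr A_iB_i^0$. Only the outcome ``?'' contributes to a classical fidelity, so $F(A_i,A_j)\le p_?$. This proves the lower bound.

For the upper bound, apply Lemma~\ref{lem:U} with $W_i=B_i^0$, $W_i'=K(1-B_i^0)$ for a large number $K$, and $Y_{ij}$ from \eqref{eq:Yij}. Since $\Tr A_iW_j'=0$ for $j\ne i$, we have $\sum_i\Tr A_iX_i\le2S_\infty+m^2\varepsilon$ for every $K$. The elements $M_i=U_i^*(1-B_i^0)U_i$ satisfy $\sum_iM_i\le1$ and
\[
1-M_i\le25m^2X_i,\qquad M_j\le2m^2X_i/K\quad(j\ne i).
\]
A limit point as $K\to\infty$ is therefore unambiguous, and shows that $p_?\le25m^2(2S_\infty+m^2\varepsilon)$. Let $\varepsilon\to0$. \qed

\section{Proof of the limiting value}\label{app:rate}

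By \eqref{eq:vL} we may replace $v_N$ by $L(\rho_1^{\otimes N},\dots,\rho_m^{\otimes N})$. Normalization of the $\rho_i$ is never used.

\subsection{Risk aversion at most two}

First let $\gamma=0$ or $1<\gamma\le2$. The symbol $\asymp$ hides constants depending only on $\gamma$.

\paragraph{Notation:}
An outcome with weights $a,a'$ in two scenarios costs $\inf_t[a\,\ell(1-t)+a'\ell(t)]$. This equals $\min(a,a')$ for $\gamma=0$, and $((a^z+a'^z)^\gamma-a-a')/(\gamma-1)$ for $\gamma>1$. In both cases it is $\asymp g(a,a')$, where
\[
g(a,a')=\min(a,a')^z\max(a,a')^{1-z}=\min_{1-z\le\alpha\le z}a^\alpha a'^{1-\alpha}.
\]
To see this, take $a=1\ge a'$. The ratio is continuous and positive on $(0,1]$, and has a positive limit as $a'\to0$. The function $g$ is increasing and superadditive, being a minimum of weighted geometric means. It also satisfies $g(\lambda p,\mu q)\ge g(\lambda,\mu)g(p,q)$.

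\begin{lemma}\label{lem:flat}
For projections $\Pi,\Pi'$ and $\lambda,\mu>0$,
\[
L(\lambda\Pi,\mu\Pi')\asymp g(\lambda,\mu)\,\|\Pi\Pi'\|_{2z}^{2z}.
\]
\end{lemma}

\begin{proof}
Assume $\lambda\ge\mu$. Let $\Pi\Pi'=\sum_kc_k|e_k\rangle\langle e_k'|$ be a singular value decomposition with $c_k>0$. Then $\ip{e_k}{e_k'}=c_k$, $\Pi\ge\sum_k\proj{e_k}$ and $\Pi'\ge\sum_k\proj{e_k'}$.

For the upper bound, measure an eigenbasis of $\Pi\Pi'\Pi$ within the range of $\Pi$, together with $1-\Pi$. The cost is $\asymp\sum_kg(\lambda,\mu c_k^2)=g(\lambda,\mu)\sum_kc_k^{2z}$.

For the lower bound, take any measurement, and let $p_x,q_x$ be its outcome probabilities on $e_k,e_k'$. The Cauchy--Schwarz and H\"older inequalities give
\[
c_k\le\sum_x\sqrt{p_xq_x}=\sum_xg(p_x,q_x)^{\frac1{2z}}\max(p_x,q_x)^{1-\frac1{2z}}
\le2^{1-\frac1{2z}}\Big(\sum_xg(p_x,q_x)\Big)^{\frac1{2z}} .
\]
So $\sum_xg(p_x,q_x)\ge c_k^{2z}/2$. Sum over $k$ and use the three properties of $g$.
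\end{proof}

\paragraph{Eigenspaces:}
Fix $i\ne j$. Let $(\lambda,\Pi)$ and $(\mu,\Pi')$ run over the nonzero eigenvalues and spectral projections of $\rho_i^{\otimes N}$ and $\rho_j^{\otimes N}$. There are at most $(N+1)^d$ of each. For $\alpha\in[1-z,z]$,
\begin{equation}\label{eq:blocks}
(N+1)^{-4d}\,Q_{\alpha,z}(\rho_i,\rho_j)^N\le\max_{\lambda,\mu}\ \lambda^\alpha\mu^{1-\alpha}\|\Pi\Pi'\|_{2z}^{2z}\le Q_{\alpha,z}(\rho_i,\rho_j)^N .
\end{equation}
Indeed, the maximum is taken over the quantities $\|\Pi T\Pi'\|_{2z}^{2z}$, where $T=(\rho_i^{\alpha/(2z)}\rho_j^{(1-\alpha)/(2z)})^{\otimes N}$. Since $1\le2z\le2$, the norm $\|T\|_{2z}$ lies between the largest of the block norms and their sum.

\paragraph{Upper bound:}
Treat each spectral piece $\lambda\Pi$ of each $\rho_i^{\otimes N}$ as a scenario of its own. There are at most $K=m(N+1)^d$ pieces, and merging them gives back the original game. Apply Theorem~\ref{thm:pair} to the pieces. By Lemma~\ref{lem:flat}, two pieces of the same state contribute zero. By the lemma and \eqref{eq:blocks}, pieces of states $i\ne j$ contribute at most a constant times $\min_\alpha Q_{\alpha,z}(\rho_i,\rho_j)^N$. The overall prefactor $O(K^6)$ is polynomial in $N$.

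\paragraph{Lower bound:}
Fix a pair with $\rho_i\rho_j\ne0$; other pairs contribute zero to \eqref{eq:low}. Let $q=\min_\alpha Q_{\alpha,z}(\rho_i,\rho_j)$, and fix a block length $n$.

Consider the following finite matrix game. Its rows are the pairs $(\lambda\Pi,\mu\Pi')$ of length $n$ with $\Pi\Pi'\ne0$. Its columns are $\alpha=1-z$ and $\alpha=z$. The payoff is $\log(\lambda^\alpha\mu^{1-\alpha}\|\Pi\Pi'\|_{2z}^{2z})$. This is affine in $\alpha$, so mixed columns correspond to $\alpha\in[1-z,z]$. By \eqref{eq:blocks} and the minimax theorem, some distribution $w$ on the rows earns at least $n\log q-4d\log(n+1)$ against both columns.

For large $N$, take the tensor product of $\lfloor w_rN/n\rfloor$ copies of each row $r$. Fill the $O(1)$ remaining places with a fixed non-orthogonal pair of length one. This produces $\lambda\Pi\le\rho_i^{\otimes N}$ and $\mu\Pi'\le\rho_j^{\otimes N}$, with projections $\Pi,\Pi'$. The payoff is additive under tensor products, so
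\[
\log\big(g(\lambda,\mu)\|\Pi\Pi'\|_{2z}^{2z}\big)\ge N\Big(\log q-\frac{4d\log(n+1)}n\Big)-O(1).
\]
Use Lemma~\ref{lem:flat}, monotonicity of $L$ and \eqref{eq:sub}. Letting $N\to\infty$ and then $n\to\infty$ gives $\liminf v_N^{1/N}\ge q$.

\paragraph{The range $0<\gamma\le1$:}
The value lies between the values for $\gamma=0$ and for any $\gamma'>1$. Since $Q_{\alpha,z}$ is jointly continuous on $\{1-z\le\alpha\le z\le1\}$, the two rates meet as $\gamma'\downarrow1$. This proves \eqref{eq:low}.

\subsection{Risk aversion at least two}

We use Theorem~\ref{thm:rest}. The fidelity is multiplicative, so it remains to show that $Q^{\mathrm M}_\beta(A,B_N)^{1/N}\to R_i$, where $A=\rho_i^{\otimes N}$ and $B_N=\sum_{j\ne i}\rho_j^{\otimes N}$.

The data processing inequality for the sandwiched functional with $1/2\le\beta<1$ \cite{FL} gives $Q_\beta^{\mathrm M}\ge Q_{\beta,\beta}$. Conversely, $B_N$ belongs to the algebra of permutation-invariant operators, whose dimension is at most $(N+1)^{d^2}$. So it has at most that many eigenspaces. In each eigenspace $\Pi$, with eigenvalue $\mu$, measure an eigenbasis of $\Pi A\Pi$. This eigenspace contributes
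\[
\mu^{1-\beta}\Tr(\Pi A\Pi)^\beta=\big\|A^{1/2}B_N^{1/(2s)}\Pi\big\|_{2\beta}^{2\beta}\le Q_{\beta,\beta}(A,B_N).
\]
Hence $Q^{\mathrm M}_\beta(A,B_N)\le(N+1)^{d^2}Q_{\beta,\beta}(A,B_N)$.

Finally, $Q_{\beta,\beta}(A,B)=\Tr(A^{1/2}B^{1/s}A^{1/2})^\beta$ is increasing in $B$, because $1/s\le1$. Since $B_{N+N'}\le B_N\otimes B_{N'}$, the sequence $Q_{\beta,\beta}(\rho_i^{\otimes N},B_N)$ is submultiplicative. By Fekete's lemma its $N$-th root converges to $R_i$. This proves \eqref{eq:high}. \qed

\section{Proof that the threshold is sharp}\label{app:sharp}

\paragraph{The states:}
Let $n=m-1\ge2$, and label the scenarios $0,\dots,n$. Work in $\mathbb C^n\oplus\mathbb C^n$, with orthonormal bases $e_j$ and $e_j'$. Put $\delta=n^{-2n}$. On the first summand, for a small $r>0$, define
\[
\phi=n^{-1/2}\sum_je_j,\qquad D=1-(1-r)\proj{\phi},\qquad V_j=D\big(\delta+\proj{e_j}\big)D .
\]
For a small $\varepsilon>0$, the states are
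\[
\rho_0=\proj{\phi},\qquad \rho_j=\varepsilon V_j\oplus(1-\varepsilon\Tr V_j)\proj{e_j'}\quad(1\le j\le n).
\]
Note that $Q_{\beta,\beta}(\rho_0,B)=\ip{\phi}{B^{1/s}\phi}^\beta$ and $\beta/s=1/\gamma$.

\paragraph{The whole family:}
The $n$ matrices $(\delta+\proj{e_j})^{\otimes N}$ are diagonal, and their product is at least $\delta^{(n-1)N}$. By the inequality of arithmetic and geometric means, their sum is at least $\delta^{(1-1/n)N}=(n^2\delta)^N$. Hence
\[
\sum_{j\ge1}\rho_j^{\otimes N}\ge(\varepsilon n^2\delta D^2\oplus0)^{\otimes N}.
\]
Since $D\phi=r\phi$, Theorem~\ref{thm:rate} gives
\begin{equation}\label{eq:whole}
\Lambda\ge R_0\ge(\varepsilon n^2\delta r^2)^{1/\gamma}.
\end{equation}

\paragraph{The term $R_0$ of a proper subfamily:}
Suppose the subfamily contains scenario $0$ and omits $j\ge1$. Put
\[
V=\sum_{k\ge1,\,k\ne j}V_k=D\big((n-1)\delta+1-\proj{e_j}\big)D,\qquad \|V\|\le2 .
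\]
Block length one in \eqref{eq:high} bounds the subfamily's $R_0$ by $\varepsilon^{1/\gamma}\|V^{1/(2s)}\phi\|^{2\beta}$. The vector
\[
f=\sqrt n\,rD^{-1}e_j=\phi+r(\sqrt n\,e_j-\phi)
\]
satisfies $\ip f{Vf}=n(n-1)\delta r^2$ and $\|f-\phi\|=O(r)$. By concavity of $t^{1/s}$, as $r\to0$,
\[
\|V^{1/(2s)}\phi\|\le\ip f{Vf}^{1/(2s)}\|f\|^{1-1/s}+O(r)=\big(n(n-1)\delta r^2\big)^{1/(2s)}(1+o(1)).
\]
The last step needs $r=o(r^{1/s})$, which holds because $\gamma>2$. Since $n(n-1)<n^2$, we can fix $r$ so small that this bound on $R_0$ is strictly below the right side of \eqref{eq:whole}, for all $j$ and $\varepsilon$.

\paragraph{The other terms:}
Keep $r$ fixed and let $\varepsilon\to0$. For distinct $j,k\ge1$ we have $F(\rho_0,\rho_j)=O(\varepsilon^{1/2})$ and $F(\rho_j,\rho_k)=O(\varepsilon)$. Every state other than $\rho_j$ annihilates $e_j'$, so block length one gives $R_j=O(\varepsilon^\beta)$ in every subfamily. All these terms are $o(\varepsilon^{1/\gamma})$, because $1/\gamma<1/2<\beta$. For small $\varepsilon$ they too are strictly below the right side of \eqref{eq:whole}. \qed

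\section{Proof of the limiting prior}\label{app:prior}

Unequal stakes replace $\rho_i$ by $e^{\tau_i}\rho_i$. Let $v_N(\tau)$ and $\Lambda(\tau)$ be the resulting value and rate. The function $\Psi_N=N^{-1}\log v_N$ is $1$-Lipschitz in the maximum norm, and by Theorem~\ref{thm:rate} it converges to $\Psi=\log\Lambda$.

\paragraph{The prior is a gradient:}
Let $P$ be an equilibrium prior at $\tau$. At $\tau+h$, Player~2 may use the prior proportional to $P_ie^{-Nh_i}$. By homogeneity of $L$,
\[
\Psi_N(\tau+h)\ge\Psi_N(\tau)-\frac1N\log\sum_iP_ie^{-Nh_i},
\]
with equality at $h=0$. So $P^*_N=\nabla\Psi_N$ wherever $\Psi_N$ is differentiable, which is almost everywhere.

The integral of $\partial_i\Psi_N$ over a cube is the difference of the integrals of $\Psi_N$ over two opposite faces. These converge by dominated convergence. Hence the average of $P_N^*$ over the cube converges to the average of $\nabla\Psi$.

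\paragraph{Evaluating the gradient:}
Each term of \eqref{eq:low} and \eqref{eq:high} is continuous in $\tau$, so the unique largest term stays largest near $\tau=0$. For $\gamma\le2$ this gives
\[
\Psi(\tau)=\min_{1-z\le\alpha\le z}\big[\alpha\tau_i+(1-\alpha)\tau_j+\log Q_{\alpha,z}(\rho_i,\rho_j)\big].
\]
At a point of differentiability, $(\partial_i\Psi,\partial_j\Psi)=(\alpha,1-\alpha)$ for any minimizer $\alpha$. The minimizers tend to $\alpha^*$ as $\tau\to0$, by compactness and uniqueness.

For $\gamma>2$, the logarithm of the fidelity term is $(\tau_i+\tau_j)/2$ plus a constant. The logarithm of $R_i$ is $\beta\tau_i$ plus a function of the other stakes. This gives the remaining two cases. \qed

\end{document}
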